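\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dT}{d_{\mathrm{T}}}
\newcommand{\states}{\mathcal{D}_d}
\newcommand{\fullstates}{\mathcal{D}_{d,++}}

\title{A Short Proof of Linear Convergence\\ for Computing Petz-Augustin Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the fixed-point iteration of Chu, Tseng, and Li for the Petz-Augustin mean, the quantum state whose average Petz-R\'enyi divergence from $n$ given states is smallest.
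Their main theorem gives the convergence rate $O(|1-1/\alpha|^T)$ after $T$ iterations for every order $\alpha\in(1/2,1)\cup(1,\infty)$, together with monotonicity of the objective for $\alpha>1$.

We give a short, self-contained proof of the whole theorem, with the same constants.
It rests on two textbook facts, both proved here in a few lines: the Petz-R\'enyi divergence between distinct states is positive, and fractional powers are operator monotone.
The Araki-Lieb-Thirring inequality, the matrix H\"older inequality, and eigenvalue comparisons are no longer needed.
Nor is any prior result on the mean, whose existence, uniqueness, full rank, and fixed-point property follow from the same argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\states$ be the set of $d$-by-$d$ quantum states, that is, complex positive semi-definite matrices of trace one.
Fix $A_1,\dots,A_n\in\states$ whose sum has full rank, and positive weights $w[1],\dots,w[n]$ that add up to one.
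The Petz-Augustin mean of order $\alpha\in(0,1)\cup(1,\infty)$ is the solution of
\begin{equation}
\label{eq:mean}
Q_\star\in\argmin_{Q\in\states}F(Q),\qquad F(Q)\coloneqq\sum_{j=1}^n w[j]\,D_\alpha(A_j\Vert Q),
\end{equation}
where $D_\alpha$ is the Petz-R\'enyi divergence \citep{Petz1986},
\[
D_\alpha(A\Vert Q)\coloneqq\frac{1}{\alpha-1}\log\Tr\left[A^\alpha Q^{1-\alpha}\right].
\]
As usual, the divergence is $+\infty$ if $\alpha<1$ and the trace vanishes, or if $\alpha>1$ and $\ker Q\not\subseteq\ker A$.
The kernels of the $A_j$ intersect trivially, so for $\alpha>1$ the function $F$ is infinite at every singular state.

\citet{Chu2025} solve \eqref{eq:mean} by starting from a full-rank state $Q_1$ and iterating
\begin{equation}
\label{eq:iteration}
Q_{t+1}=\left(\sum_{j=1}^n w[j]\frac{A_j^\alpha}{\Tr\left[A_j^\alpha Q_t^{1-\alpha}\right]}\right)^{1/\alpha}.
\end{equation}
Their main result, Theorem~5.1 of that paper, shows that the outputs $Q_t/\Tr[Q_t]$ approach $Q_\star$ linearly whenever $\alpha>1/2$.

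\paragraph{Motivation.}
This theorem was the first non-asymptotic guarantee for \eqref{eq:mean}, and it underlies a method for computing the Petz-Augustin capacity \citep{Chu2026}.
Its contraction estimate is brief.
Most of the original proof is spent on three other tasks: identifying the fixed point with the minimizer, showing that the objective decreases, and controlling the effect of dividing by the trace.
These are handled with the Araki-Lieb-Thirring inequality, the equality case of the matrix H\"older inequality, monotonicity of eigenvalues, and earlier results on the mean.
We show that the positivity of $D_\alpha$ can take the place of all these tools.

\paragraph{Our Contributions.}
\begin{itemize}
\item In Section~\ref{sec:main}, we prove the theorem of \citet{Chu2025} in full from two short lemmas.
The two standard facts they use are proved in Section~\ref{sec:prelim}, so no step depends on a citation.
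\item The proof assumes nothing about $Q_\star$, not even its existence.
For $\alpha>1$, it also shows that each iteration lowers $F$ by at least the divergence between the new output and the old one.
\end{itemize}

\paragraph{Key Ideas.}
We work only with normalized iterates.
Since these are states, they can serve as the \emph{first} argument of $D_\alpha$.
\begin{itemize}
\item A two-sided matrix bound between $P^{1-\alpha}$ and $Q^{1-\alpha}$ confines $D_\alpha(A\Vert P)-D_\alpha(A\Vert Q)$ to one interval for all states $A$.
The choice $A=A_j$ gives the contraction and the bound on function values.
The choices $A=P$ and $A=Q$ show that the interval contains zero, which is all that normalization requires.
\item Jensen's inequality compares $F$ with the single divergence $D_\alpha(P\Vert\,\cdot\,)$, where $P$ is the next output.
For $\alpha>1$ the comparison proves descent.
For $\alpha<1$ it reverses, and proves that a fixed point is optimal.
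\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Commuting Case.}
The fixed-point approach to the classical mean originates with \citet{Augustin1978} and was developed by \citet[Lemma~13]{Nakiboglu2019}.
\citet{Tsai2024} obtained linear rates in Hilbert's projective metric for Augustin's iteration and for a related alternating method.
\citet{ChuLi2026} analyze multiplicative iterations on the simplex through mirror descent.
They bound the optimization error rather than the Thompson metric, and leave open an extension to matrix variables.

\paragraph{Quantum Case.}
Existence, support, and fixed-point properties of the Petz-Augustin mean are known from \citet{Cheng2018}, \citet{Cheng2019}, and \citet{Mosonyi2021}.
\citet{ChengNakiboglu2024} derived existence and the fixed-point property from a dual characterization.
As reported by \citet[Section~2.1]{Chu2025}, they also proposed \eqref{eq:iteration} in dual variables and proved its asymptotic convergence for $\alpha>1$.
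\citet{Burri2025} carried the projective-metric method over to the doubly minimized Petz-R\'enyi mutual information of order $\alpha\in(1,2]$.
The only earlier proof we know of the theorem studied here is that of \citet{Chu2025}; the follow-up paper of \citet{Chu2026} quotes its lemmas.

\paragraph{Borrowed Ideas.}
Measuring distances between $(1-\alpha)^{\text{th}}$ powers, so that operator monotonicity yields a contraction, is the idea of \citet{Chu2025}, who were inspired by \citet{Cohen2015}.
We keep it.
Tracking the length of an interval, as we do in Lemma~\ref{lem:contraction}, amounts to using Hilbert's projective metric, following \citet{Tsai2024} and \citet{Burri2025}.

Lemma~\ref{lem:threepoint} combines Jensen's inequality with the rescaling behind Sibson's identity \citep{Sibson1969,Sharma2013,Hayashi2016}.
Concavity of the logarithm is applied to the same sum by \citet[Lemma~5.7]{Chu2025}, and this step is closely related to the duality of \citet{ChengNakiboglu2024}.
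For commuting states and $Q=Q_\star$, the lemma is part of \citet[Lemma~13]{Nakiboglu2019}.
Our contribution is the argument that obtains the entire theorem from these elementary ingredients.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}
The set of full-rank states is $\fullstates$.
For Hermitian matrices, $U\le V$ means that $V-U$ is positive semi-definite, and $U>0$ means that $U$ is positive definite.
From now on,
\[
\alpha\in(1/2,1)\cup(1,\infty),\qquad\text{so that}\qquad\kappa\coloneqq\left|1-\frac1\alpha\right|\in(0,1).
\]

\subsection{Thompson Metric}
\begin{definition}[{\citealp{Thompson1963}}]
For $U,V>0$, let
\[
\dT(V,U)\coloneqq\min\left\{r\ge0\;\middle|\;e^{-r}V\le U\le e^{r}V\right\}.
\]
\end{definition}
The set on the right is closed and nonempty, so the minimum exists.
It is symmetric in $U$ and $V$, and it is zero exactly when $U=V$.
For $P,Q\in\fullstates$, we abbreviate
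\[
\delta(P,Q)\coloneqq\dT\left(P^{1-\alpha},Q^{1-\alpha}\right).
\]

\subsection{Two Standard Facts}
We recall both facts with their usual proofs.
The first is reduced to scalars as in Klein's inequality (see also \citealp{Nussbaum2009}).
For the second, see \citet[Chapter~V]{Bhatia1997}.

\begin{lemma}[Positivity]
\label{lem:positivity}
If $P\in\fullstates$ and $Q\in\states$, then $D_\alpha(P\Vert Q)\ge0$, with equality if and only if $P=Q$.
\end{lemma}
\begin{proof}
Clearly $D_\alpha(P\Vert P)=0$.
For $\alpha>1$ we may assume $Q>0$, as the divergence is otherwise infinite.
The function $\varphi(x)\coloneqq(x^{1-\alpha}-1)/(\alpha-1)+x-1$ satisfies $\varphi(1)=0$ and $\varphi'(x)=1-x^{-\alpha}$, so it is positive at every $x\ne1$ in its domain.
Take orthonormal eigenbases $(u_i)$ of $P$ and $(v_k)$ of $Q$, with eigenvalues $p_i$ and $q_k$.
The numbers $c_{ik}\coloneqq|u_i^*v_k|^2$ sum to one over either index, and hence
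\[
\frac{\Tr\left[P^\alpha Q^{1-\alpha}\right]-1}{\alpha-1}=\sum_{i,k}c_{ik}\,p_i\,\varphi(q_k/p_i)\ge0.
\]
The left-hand side has the same sign as $D_\alpha(P\Vert Q)$.
If it vanishes, then $p_i=q_k$ whenever $c_{ik}>0$, and so $\Tr[(P-Q)^2]=\sum_{i,k}c_{ik}(p_i-q_k)^2=0$.
\end{proof}

\begin{lemma}[L\"owner-Heinz Inequality]
\label{lem:heinz}
If $0<U\le V$, then $V^{-\kappa}\le U^{-\kappa}$ and $U^\kappa\le V^\kappa$.
\end{lemma}
\begin{proof}
Inversion reverses the order, because $V^{-1/2}UV^{-1/2}\le I$ implies $V^{1/2}U^{-1}V^{1/2}\ge I$.
Rescaling $s$ by each eigenvalue of $U$ shows that
\[
\int_0^\infty(U+sI)^{-1}s^{-\kappa}\,\mathrm{d}s=c\,U^{-\kappa},\qquad c\coloneqq\int_0^\infty\frac{s^{-\kappa}}{1+s}\,\mathrm{d}s\in(0,\infty),
\]
and likewise for $V$.
Comparing the integrands gives the first inequality, and inverting it gives the second.
\end{proof}

\section{Computing the Petz-Augustin Mean}
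\label{sec:main}

\subsection{Iteration Rule}
For $Q>0$, put
\[
M(Q)\coloneqq\sum_{j=1}^n w[j]\frac{A_j^\alpha}{\Tr\left[A_j^\alpha Q^{1-\alpha}\right]},\qquad
\Phi(Q)\coloneqq\frac{M(Q)^{1/\alpha}}{\Tr\left[M(Q)^{1/\alpha}\right]}.
\]
The coefficient of each $A_j^\alpha$ is positive and the kernels of these matrices intersect trivially, so $M(Q)>0$.
Thus $\Phi$ is a continuous map into $\fullstates$.
Multiplying $Q$ by a positive scalar leaves $\Phi(Q)$ unchanged.
The outputs of \eqref{eq:iteration} therefore satisfy
\[
P_t\coloneqq\frac{Q_t}{\Tr[Q_t]},\qquad P_1=Q_1,\qquad P_{t+1}=\Phi(P_t).
\]
We write $\Phi^T$ for the $T$-fold composition of $\Phi$.

\subsection{Convergence Analysis}
The following statement contains every assertion of \citet[Theorem~5.1]{Chu2025}.

\begin{theorem}
\label{thm:main}
Let $\alpha\in(1/2,1)\cup(1,\infty)$, let $Q_1\in\fullstates$, and let $P_t=Q_t/\Tr[Q_t]$ be the outputs of \eqref{eq:iteration}.
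Problem \eqref{eq:mean} has exactly one solution $Q_\star$.
It has full rank, so $\dT(Q_\star^{1-\alpha},Q_1^{1-\alpha})$ is finite.
For every integer $T\ge0$,
\begin{equation}
\label{eq:rate}
F(P_{T+1})-F(Q_\star)
\le\frac{\dT\left(Q_\star^{1-\alpha},P_{T+1}^{1-\alpha}\right)}{|\alpha-1|}
\le\frac{2}{|\alpha-1|}\left|1-\frac1\alpha\right|^T\dT\left(Q_\star^{1-\alpha},Q_1^{1-\alpha}\right).
\end{equation}
If $\alpha>1$, then in addition, for every $t\ge1$,
\begin{equation}
\label{eq:monotone}
F(P_{t+1})\le F(P_t)-D_\alpha(P_{t+1}\Vert P_t)\le F(P_t).
\end{equation}
\end{theorem}

\paragraph{Roadmap.}
The proof has three parts.
\begin{itemize}
\item Any two orbits of $\Phi$ approach each other at the rate in \eqref{eq:rate} (Section~\ref{sec:contraction}).
\item Differences of $F$ are bounded on one side by differences of $D_\alpha(\Phi(Q)\Vert\,\cdot\,)$ (Section~\ref{sec:threepoint}).
\item By the first part, all orbits tend to one fixed point. By the second, this point is the unique minimizer (Section~\ref{sec:proof}).
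\end{itemize}

\subsubsection{Contractivity of $\Phi$}
\label{sec:contraction}

\begin{lemma}
\label{lem:contraction}
For all $P,Q\in\fullstates$ and all integers $T\ge0$,
\[
|\alpha-1|\,|F(P)-F(Q)|\le\delta(P,Q)
\qquad\text{and}\qquad
\delta\left(\Phi^T(P),\Phi^T(Q)\right)\le2\kappa^T\delta(P,Q).
\]
\end{lemma}
\begin{proof}
Call an interval $[a,b]$ a \emph{bracket} for a pair $(P,Q)$ of full-rank states if
\[
e^aQ^{1-\alpha}\le P^{1-\alpha}\le e^bQ^{1-\alpha}.
\]
Taking the trace against $A^\alpha$ shows that a bracket satisfies, for every state $A$,
\begin{equation}
\label{eq:test}
(\alpha-1)\bigl(D_\alpha(A\Vert P)-D_\alpha(A\Vert Q)\bigr)
=\log\frac{\Tr\left[A^\alpha P^{1-\alpha}\right]}{\Tr\left[A^\alpha Q^{1-\alpha}\right]}\in[a,b].
\end{equation}
The interval $[-\delta(P,Q),\delta(P,Q)]$ is a bracket.
Averaging \eqref{eq:test} over $A=A_j$ with the weights $w[j]$ therefore proves the first inequality.
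For the second, we make two observations about an arbitrary bracket $[a,b]$.

\emph{(i) Its length is at least $\delta(P,Q)$.}
By \eqref{eq:test} with $A=Q$ and with $A=P$, the bracket contains both $(\alpha-1)D_\alpha(Q\Vert P)$ and $-(\alpha-1)D_\alpha(P\Vert Q)$.
By Lemma~\ref{lem:positivity}, zero lies between these two numbers.
Hence $a\le0\le b$, and $\delta(P,Q)\le\max\{-a,b\}\le b-a$.

\emph{(ii) The pair $(\Phi(P),\Phi(Q))$ has a bracket of length $\kappa(b-a)$.}
By \eqref{eq:test} with $A=A_j$,
\[
e^{-b}M(Q)\le M(P)\le e^{-a}M(Q).
\]
Let $r\coloneqq(1-\alpha)/\alpha$, which is $\kappa$ or $-\kappa$.
By Lemma~\ref{lem:heinz}, $M(P)^r$ lies between $e^{-rb}M(Q)^r$ and $e^{-ra}M(Q)^r$, in the order determined by the sign of $r$.
Now $\Phi(P)^{1-\alpha}$ and $\Phi(Q)^{1-\alpha}$ are positive multiples of $M(P)^r$ and $M(Q)^r$, respectively.
Passing to them adds the same constant to $-rb$ and $-ra$, so the two exponents remain $\kappa(b-a)$ apart.

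Starting from the bracket of length $2\delta(P,Q)$, apply (ii) $T$ times and then (i).
\end{proof}

\subsubsection{A Three-Point Inequality}
\label{sec:threepoint}

\begin{lemma}
\label{lem:threepoint}
Let $Q\in\fullstates$ and $P=\Phi(Q)$.
For every $R\in\states$ with $F(R)<\infty$,
\[
(\alpha-1)\bigl(F(R)-F(Q)\bigr)\le(\alpha-1)\bigl(D_\alpha(P\Vert R)-D_\alpha(P\Vert Q)\bigr).
\]
\end{lemma}
\begin{proof}
Since $F(R)<\infty$, all traces below are finite and positive.
By the concavity of the logarithm,
\[
\sum_{j=1}^n w[j]\log\frac{\Tr\left[A_j^\alpha R^{1-\alpha}\right]}{\Tr\left[A_j^\alpha Q^{1-\alpha}\right]}
\le\log\Tr\left[M(Q)R^{1-\alpha}\right]
=\log\frac{\Tr\left[P^\alpha R^{1-\alpha}\right]}{\Tr\left[P^\alpha Q^{1-\alpha}\right]}.
\]
The equality holds because $\Tr[M(Q)Q^{1-\alpha}]=\sum_jw[j]=1$ and $P^\alpha$ is a positive multiple of $M(Q)$.
The two ends of the display are the two sides of the claim.
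\end{proof}

\subsubsection{Proof of the Main Theorem}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{A fixed point.}
By Lemma~\ref{lem:contraction}, $\delta(P_t,P_{t+1})\le2\kappa^{t-1}\delta(P_1,P_2)$.
The tails $s_t\coloneqq\sum_{k\ge t}\delta(P_k,P_{k+1})$ are thus finite and tend to zero.
The definition of $\delta$ gives
\[
0<e^{-s_1}P_1^{1-\alpha}\le e^{s_{t+1}}P_{t+1}^{1-\alpha}\le e^{s_t}P_t^{1-\alpha},\qquad t\ge1.
\]
So the matrices $e^{s_t}P_t^{1-\alpha}$ decrease to a positive definite limit.
It follows that $P_t$ converges to some $\bar Q\in\fullstates$, and $\Phi(\bar Q)=\bar Q$ by continuity.
Lemma~\ref{lem:contraction} now yields, for every $R\in\fullstates$ and $T\ge0$,
\begin{equation}
\label{eq:attract}
|\alpha-1|\,\left|F\left(\Phi^T(R)\right)-F(\bar Q)\right|
\le\delta\left(\Phi^T(R),\bar Q\right)
\le2\kappa^T\delta(R,\bar Q).
\end{equation}
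For $R=Q_1$, this gives \eqref{eq:rate} with $\bar Q$ in place of $Q_\star$.
What is left is to establish \eqref{eq:monotone}, and to show that $F(R)>F(\bar Q)$ for every state $R\ne\bar Q$ with $F(R)<\infty$.
Fix such an $R$.

\emph{The case $\alpha<1$.}
Apply Lemma~\ref{lem:threepoint} with $P=Q=\bar Q$, and divide by $\alpha-1<0$.
Together with Lemma~\ref{lem:positivity}, this gives
\[
F(R)-F(\bar Q)\ge D_\alpha(\bar Q\Vert R)>0.
\]

\emph{The case $\alpha>1$.}
Lemma~\ref{lem:threepoint}, with $\Phi(Q)$ as the third point, reads
\[
F(\Phi(Q))\le F(Q)-D_\alpha(\Phi(Q)\Vert Q),\qquad Q\in\fullstates.
\]
By Lemma~\ref{lem:positivity}, this proves \eqref{eq:monotone}, and the decrease is strict unless $\Phi(Q)=Q$.
The state $R$ has full rank because $F(R)<\infty$.
It is not a fixed point, since otherwise \eqref{eq:attract} would force $\delta(R,\bar Q)=0$.
Therefore
\[
F(R)>F(\Phi(R))\ge\lim_{T\to\infty}F\left(\Phi^T(R)\right)=F(\bar Q),
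\]
where the limit is given by \eqref{eq:attract}.

In both cases the full-rank state $\bar Q$ is the unique minimizer $Q_\star$, and the theorem follows.
\end{proof}

\subsection{Comparison with the Existing Proof}
\label{sec:comparison}

The argument of \citet{Chu2025} uses twelve lemmas, numbered 3.1--3.3 and 5.2--5.10 there, and imports three further results on the mean.
The argument above uses four lemmas, including the two standard facts, and imports none.
The table shows what replaces each ingredient.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.23\textwidth}p{0.40\textwidth}p{0.27\textwidth}}
\hline
Step & \citet{Chu2025} & This note\\
\hline
Existence and full rank of $Q_\star$ & Quoted from \citet[Lemmas~IV.8 and~IV.11]{Mosonyi2021} & No separate step\\
Existence of a fixed point & Completeness of $\dT$ and Banach's theorem & A monotone limit\\
Optimality for $\alpha<1$ & Quoted from \citet[Proposition~2(b)]{Cheng2019} & Lemma~\ref{lem:threepoint} with $P=Q$\\
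Descent and optimality for $\alpha>1$ & A trace bound and its equality case, via Araki-Lieb-Thirring and matrix H\"older & Lemma~\ref{lem:threepoint} with $R=P$\\
Normalization & A scaling lemma and an eigenvalue estimate of $\Tr[Q_t]$ & \eqref{eq:test} with $A=P$ and $A=Q$\\
Function values & A separate lemma & \eqref{eq:test} with $A=A_j$\\
Contraction & Operator monotonicity of powers & The same idea\\
\hline
\end{tabular}
\end{center}

\section*{AI Disclosure}
This note, including its proofs, was written by Claude, an AI model.

\end{document}
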